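\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\diag}{diag}

\title{\bf When do the maximal subpermanents determine\\ a generic matrix?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $M\times M$ subpermanents of an $M\times N$ matrix $A$ are the coefficients of a polynomial $F_A$ that arises in a capacity bound for {\bf MIMO} channels. Gurvits proved that it is log-concave for non-negative $A$. We ask whether $F_A$ determines $A$, up to permuting and rescaling the rows. For generic $A$ with $M\ge2$ we prove that it does if and only if $N\ge M+3$. For generic complex $A$ and $N\ge M+6$, the absolute values of the subpermanents suffice, up to column phases and conjugation. We also give a uniqueness criterion without genericity, which covers every matrix with non-zero maximal minors and $N\ge 3M-1$, and a linear-algebra reconstruction for generic $A$ with $N\ge2M+1$.
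\end{abstract}

\section{The question}

Throughout, $2\le M\le N$, $[N]=\{1,\dots,N\}$, and $A$ is a complex $M\times N$ matrix with columns $a_1,\dots,a_N$. Write $A_S$ for the submatrix with columns in $S$, write $\Per$ for the permanent, and put
\[
F_A(\lambda_1,\dots,\lambda_N)=\sum_{S\subset[N],\,|S|=M}\Per(A_S)\prod_{j\in S}\lambda_j .
\]
If a channel matrix $H$ has independent centered entries with variances $A(i,j)$, then $F_A(\lambda)=\mathbb E\det(H\diag(\lambda)H^*)$. This is the leading term, at high signal-to-noise ratio, in the capacity bound of \cite{gao}. Gurvits \cite{gurvits} proved that for non-negative $A$ it is zero or {\bf H-Stable}, hence log-concave; see also \cite[Section 10]{cosw}.

Write $A\sim B$ if $B=D\Pi A$, where $\Pi$ is a permutation matrix and $D$ is diagonal with $\det D=1$. In this case $F_B=F_A$.

\begin{question}\label{que}
When does $F_B=F_A$ imply $B\sim A$?
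\end{question}

Maximal minors are unchanged by all of $SL_M$, so for determinants the answer would be ``never''. For permanents there is a sharp threshold. Call a matrix, or a pair of matrices, {\bf generic} if all its entries together are algebraically independent over $\Q$. Almost every complex matrix is generic, and so is almost every positive one. Let $\mathcal S$ be the family of $M$-sets $S\subset[N]$ for which $S\setminus[M]$ either has at most one element or is a $2$-subset of $\{M+1,M+2,M+3\}$.

\begin{theorem}\label{main}
\leavevmode
\begin{enumerate}
\item[(a)] Let $N\ge M+3$ and let $A$ be generic. Every complex $M\times N$ matrix $B$ with $\Per(B_S)=\Per(A_S)$ for all $S\in\mathcal S$ satisfies $B\sim A$. The Zariski closure of the set of all polynomials $F_A$ has dimension $M(N-1)+1$.
\item[(b)] Let $N\le M+2$. Then that closure is the space of all multilinear forms of degree $M$. Every generic positive $A$ shares its polynomial with uncountably many pairwise inequivalent positive matrices.
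\end{enumerate}
\end{theorem}

In (a) we have $|\mathcal S|=M(N-1)+1+\binom M2$, which exceeds the dimension by only $\binom M2$. The exceptional matrices in (a) form a constructible set of measure zero, so they lie in an algebraic hypersurface.

With three further columns, the phases of the coefficients can be discarded.

\begin{theorem}\label{moduli}
Let $N\ge M+6$ and let the pair $(A,\overline A)$ be generic, as it is for almost every complex $A$. If $|\Per(B_S)|=|\Per(A_S)|$ for all $M$-sets $S$, then $B\sim A\Theta$ or $B\sim\overline A\Theta$ for a diagonal unitary matrix $\Theta$.
\end{theorem}

\begin{corollary}\label{haar}
If $N\ge2M+6$ and $A$ consists of $M$ rows of a Haar-random $N\times N$ unitary matrix, then the implication in Theorem \ref{moduli} holds almost surely.
\end{corollary}

For wider matrices we can drop genericity, or else make the recovery explicit.

\begin{theorem}\label{explicit}
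Suppose that every non-trivial linear combination of the rows of $A$ has at least $2M$ non-zero entries. Then $F_B=F_A$ implies $B\sim A$. This applies whenever $N\ge3M-1$ and all maximal minors of $A$ are non-zero.
\end{theorem}

\begin{theorem}\label{algo}
Let $N\ge2M+1$ and let $A$ be generic. A randomized procedure finds, with probability one, the rows of $A$ up to order and scaling. It uses $O(M^2N+M^4)$ coefficients of $F_A$, polynomially many arithmetic operations, and one $M\times M$ eigendecomposition.
\end{theorem}

\section{Square-free products}

{\it This section collects the tools. The main one is Proposition \ref{key}; Proposition \ref{pair} is needed only for Theorem \ref{moduli}. Earlier work is discussed in Section 4.}

\begin{definition}
Let $Z=\C[\lambda_1,\dots,\lambda_N]/(\lambda_1^2,\dots,\lambda_N^2)$, with homogeneous components $Z_r$. Identify the $i$-th row of $A$ with $\ell_i=\sum_jA(i,j)\lambda_j\in Z_1$. Then $F_A=\ell_1\cdots\ell_M$ in $Z$. For $I\subset[M]$ put $G_I=\prod_{k\notin I}\ell_k$, abbreviated $G_i$ or $G_{ij}$ for small sets. The differential of $A\mapsto F_A$ is
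\[
\mu_A:(Z_1)^M\to Z_M,\qquad \mu_A(m_1,\dots,m_M)=\sum_i m_iG_i .
\]
Its image is denoted by $T_A$.
\end{definition}

Question \ref{que} thus asks about unique factorization in $Z$.

\begin{example}
For $s\in Z_1$ we have $(s+\alpha\lambda_N)(s+\beta\lambda_N)=s^2+(\alpha+\beta)s\lambda_N$, which depends on $\alpha,\beta$ only through their sum. So some hypothesis on $A$ is needed for every $N$, even for positive matrices.
\end{example}

A matrix whose entries are polynomials over $\Q$ attains its largest rank at every generic point. We use this repeatedly, together with the following standard fact.

\begin{fact}\label{sard}
Let $\phi:\C^n\to\C^m$ be a polynomial map over $\Q$ and let $a$ be generic. If $\phi(b)=\phi(a)$, then $d\phi_b$ and $d\phi_a$ have the same image. The fibre through $a$ has dimension $n-\operatorname{rank}d\phi_a$.
\end{fact}

\begin{proof}
Let $Y$ be the Zariski closure of the image. Let $Y'$ be the union of the singular locus of $Y$ and the closure of $\phi(\{\operatorname{rank}d\phi<\dim Y\})$. By generic smoothness \cite[III.10.6--10.7]{hartshorne}, $Y'\ne Y$. The set $\phi^{-1}(Y')$ is then a proper subvariety defined over $\Q$, so it does not contain $a$. Hence $\phi$ is a submersion onto $Y$ along the whole fibre, and both images equal the tangent space of $Y$ at $\phi(a)$.
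\end{proof}

\begin{fact}\label{distinct}
Let $r\ge1$, and suppose every linear hyperplane of $\C^M$ misses at least $r$ of the vectors $v_1,\dots,v_n$. If a symmetric $r$-linear form $f$ vanishes at all $(v_{j_1},\dots,v_{j_r})$ with distinct indices, then $f=0$.
\end{fact}

\begin{proof}
The vectors span $\C^M$, which settles $r=1$. For $r>1$, induction applied to the vectors with index other than $j$ gives $f(v_j,\cdot,\dots,\cdot)=0$. This holds for every $j$, so $f=0$.
\end{proof}

We regard $\Per$ as a symmetric multilinear form of $M$ column vectors.

\begin{fact}\label{cof}
Let $(A,A')$ be generic and let $U\subset[N]$.
\begin{enumerate}
\item[(i)] If $|U|=M$, the functionals $\Per(z,A_R)$ with $R\subset U$, $|R|=M-1$, are linearly independent.
\item[(ii)] If $|U|=M$, the forms $\Per(z,z',A_R)$ with $R\subset U$, $|R|=M-2$, are a basis of the symmetric bilinear forms with zero diagonal.
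\item[(iii)] If $|U|\ge M+2$, the forms $\Per(z,A_R)\Per(z',A'_R)$ with $R\subset U$, $|R|=M-1$, span all bilinear forms.
\end{enumerate}
\end{fact}

\begin{proof}
The forms in (ii) always have zero diagonal, so one example suffices in each case. For (i) and (ii) take $A_U=I$. For (iii) assume $|U|=M+2$ and take $A_U=[I\,|\,P]$, $A'_U=[I\,|\,P']$, where the $i$-th rows of $P,P'$ are $(1,i)$ and $(1,1)$. We obtain all $z_iz_i'$ and, modulo these, $z_iz_k'+z_kz_i'$ and $kz_iz_k'+iz_kz_i'$.
\end{proof}

Put $d=N-M$ and rename the variables $y_1,\dots,y_M,x_1,\dots,x_d$. Let $E\subset Z$ be the graded subalgebra generated by the $x_a$. When $d=3$ we also work in $\overline Z=Z/(x_1x_2x_3)$, keeping the notation $E,G_I,\mu_A,T_A$ there. The monomials of $\overline Z_M$ are indexed by $\mathcal S$. Angle brackets denote linear span.

\begin{lemma}\label{tangent}
Let $A=[I\,|\,P]$, so that $\ell_i=y_i+p_i$ with $p_i\in E_1$. In both $Z$ and $\overline Z$, the $G_I$ form a basis over $E$, and
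\begin{equation}\label{T}
T_A=\C\,G_\emptyset\ \oplus\ \bigoplus_iE_1G_i\ \oplus\ \bigoplus_{i<j}\langle p_i^2,p_j^2\rangle\,G_{ij}.
\end{equation}
If the $p_i^2$ are pairwise linearly independent, then $\dim T_A=M(N-1)+1$.
\end{lemma}

\begin{proof}
The $G_I$ are obtained from the monomials in $y$ by a unitriangular change of basis. From $(\ell_j-p_j)^2=0$ we get
\begin{equation}\label{mult}
\ell_jG_I=\begin{cases}G_{I\setminus j},&j\in I,\\ 2p_jG_I-p_j^2G_{I\cup j},&j\notin I.\end{cases}
\end{equation}
Since $E_1$ and the $\ell_j$ span the linear forms, (\ref{T}) follows. Under the last hypothesis its dimension is $1+Md+M(M-1)$.
\end{proof}

The threshold is visible here: two squares can be independent only if $\dim E_2=\binom d2\ge2$, that is, only if $d\ge3$. The lemma concerns only matrices near $A$. Part (ii) of the next result will exclude distant solutions.

\begin{proposition}\label{key}
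Let $N=M+3$ and let $A$ be generic. Then in $\overline Z$:
\begin{enumerate}
\item[(i)] $\ker\mu_A=\{(c_1\ell_1,\dots,c_M\ell_M):\sum_ic_i=0\}$, and so $\dim T_A=(M+1)^2$;
\item[(ii)] the space $W_A=\{w\in\overline Z_{M-1}:\overline Z_1w\subset T_A\}$ equals $\langle G_1,\dots,G_M\rangle$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both statements the right side is contained in the left for every $A$. We first prove equality for $A=[I\,|\,P]$ with $p_i=x_1+t_ix_2+t_i^2x_3$, where the $t_i$ are distinct positive numbers. Here
\[
p_i^2=2t_i\,(x_1x_2+t_i\,x_1x_3+t_i^2\,x_2x_3).
\]
All minors of the matrix with rows $(1,t_i,t_i^2)$ are non-zero. Therefore any two or three of the $p_i^2$ are independent, and no plane $\langle p_i^2,p_j^2\rangle$ contains a monomial. Lemma \ref{tangent} gives $\dim\ker\mu_A=M-1$, which is (i).

Let $w\in W_A$. Subtracting a combination of the $G_i$, and recalling that $E_3=0$, we may write
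\[
w=\sum_{|I|\in\{2,3\}}w_IG_I,\qquad w_I\in E_{|I|-1}.
\]
Multiplying by $E_1$ and comparing with (\ref{T}) gives $E_1w_{ij}\subset\langle p_i^2,p_j^2\rangle$. But for every non-zero $v=\sum_ac_ax_a$ the space $E_1v$ contains a monomial. This is clear if only one $c_a$ is non-zero, and if, say, $c_1c_2\ne0$, then
\[
(c_1x_1+c_2x_2-c_3x_3)\,v=2c_1c_2\,x_1x_2 .
\]
Hence all $w_{ij}$ vanish. The remaining $w_I$ are annihilated by $E_1$, so (\ref{mult}) gives $\ell_kw=\sum_{I\ni k}w_IG_{I\setminus k}$. By (\ref{T}) again,
\[
w_{ijk}\in\langle p_i^2,p_j^2\rangle\cap\langle p_i^2,p_k^2\rangle\cap\langle p_j^2,p_k^2\rangle=0 .
\]
This proves (ii) at the special matrix.

At a generic matrix the kernel of $\mu_A$ has no larger dimension, so (i) holds. Now consider the linear map
\[
(w,m^{(1)},\dots,m^{(N)})\longmapsto\big(\lambda_jw-\mu_A(m^{(j)})\big)_{j\in[N]},\qquad w\in\overline Z_{M-1},\quad m^{(j)}\in(\overline Z_1)^M .
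\]
Its entries are polynomials in $A$ over $\Q$, and its kernel has dimension $\dim W_A+N\dim\ker\mu_A$. Comparison with the special matrix gives $\dim W_A\le M$ for generic $A$. Finally, the $G_i$ are independent. Indeed, if $\sum c_iG_i=0$, then $(c_1m,\dots,c_Mm)\in\ker\mu_A$ for every linear form $m$, and (i) forces all $c_i=0$.
\end{proof}

\begin{proposition}\label{pair}
Let $N\ge M+5$ and $\psi_N(A,A')=(\Per(A_S)\Per(A'_S))_{|S|=M}$. At a generic pair, $d\psi_N$ has rank at least $2MN-2(M-1)-N$.
\end{proposition}

\begin{proof}
It suffices to check this at $A=[I\,|\,P]$, $A'=[I\,|\,P']$, with $(P,P')$ positive and generic. All maximal subpermanents are then positive. Divide each element of $T_A\subset Z_M$ by $F_A$, coefficient by coefficient, and call the resulting space $L$. Define $L'$ from $A'$ in the same way. The rank of $d\psi_N$ is $\dim(L+L')$. Each space has dimension $M(N-1)+1$ by Lemma \ref{tangent}, so we must show that $\dim(L\cap L')\le N$.

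By (\ref{T}), an element of $T_A$ has the form
\[
c\,G_\emptyset+\sum_{i,a}\varphi_{ia}P(i,a)\,x_aG_i+\tfrac12\sum_{i\ne j}\alpha_{ij}\,p_i^2G_{ij}.
\]
The corresponding element of $L$ has coordinate $c$ at $\prod_ky_k$ and coordinate $c+\varphi_{ia}$ at $x_a\prod_{k\ne i}y_k$. Fix $i\ne j$ and put
\[
r_a=\frac{P(i,a)}{P(j,a)},\quad s_a=\frac{P'(i,a)}{P'(j,a)},\quad \delta_a=\varphi_{ia}-\varphi_{ja},\quad \alpha=\alpha_{ij},\quad\beta=\alpha_{ji}.
\]
The coordinate at $x_ax_b\prod_{k\ne i,j}y_k$ is then
\[
c+\varphi_{ja}+\varphi_{jb}+\frac{r_a\delta_a+r_b\delta_b+\alpha r_ar_b+\beta}{r_a+r_b}.
\]
If the same vector lies in $L'$, it has the same $c$ and $\varphi$ there, and some $\alpha',\beta'$ in place of $\alpha,\beta$. Equating coordinates gives, for $1\le a<b\le d$,
\begin{equation}\label{sys}
(r_as_b-r_bs_a)(\delta_a-\delta_b)+(\alpha r_ar_b+\beta)(s_a+s_b)-(\alpha's_as_b+\beta')(r_a+r_b)=0 .
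\end{equation}
We claim that this linear system forces $\delta$ to be constant and $\alpha=\beta=\alpha'=\beta'=0$.

Since $(r,s)$ is generic and rank cannot increase in a limit, it is enough to prove the claim for a limit of such systems. Put $r_1=0$, divide the equations with $a=1$ by $s_1$, and let $s_1\to\infty$. They become $\delta_b-\delta_1=\alpha's_b-\beta/r_b$. Substitute this into the other equations and divide by $r_ar_b$. The result is
\[
\theta_a+\theta_b=0\quad(2\le a<b\le d),\qquad\text{where}\quad
\theta_b=\frac{s_b}{r_b}\Big(\alpha r_b+\frac\beta{r_b}-\alpha's_b-\frac{\beta'}{s_b}\Big).
\]
Hence $\theta_2=\dots=\theta_d=0$. The four functions $r,1/r,s,1/s$ are linearly independent, and we have $d-1\ge4$ generic points $(r_b,s_b)$. The claim follows.

Thus all $\alpha_{ij}$ vanish and $\varphi_{ia}=u_i+v_a$ for some vectors $u,v$. Together with $c$, this leaves at most $1+(M+d-1)=N$ dimensions.
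\end{proof}

\section{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{main}]
(a) First let $N=M+3$ and work in $\overline Z$, where the hypothesis reads $F_B=F_A$. Let $m_1,\dots,m_M$ be the rows of $B$ and put $G_i^B=\prod_{k\ne i}m_k$. Fact \ref{sard} gives $T_B=T_A$, so $G_i^B\in W_A$. By Proposition \ref{key}(ii), $G_i^B=\sum_kc_{ik}G_k$. Multiplying by $m_i$, we get
\[
\mu_A(c_{i1}m_i,\dots,c_{iM}m_i)=F_B=F_A=\mu_A(\ell_1,0,\dots,0).
\]
By Proposition \ref{key}(i), $c_{ik}m_i=e_{ik}\ell_k$ for scalars with $\sum_ke_{ik}=1$. So $m_i$ is a non-zero multiple of some $\ell_{\pi(i)}$. The $\ell_k$ are pairwise non-proportional, hence $c_{ik}=0$ for $k\ne\pi(i)$.

It follows that $T_B\subset\sum_i\overline Z_1G_{\pi(i)}$. If $\pi$ were not onto, we would have
\[
\dim T_B\le(M-1)(M+3)<(M+1)^2=\dim T_A .
\]
Therefore $\pi$ is a permutation and $B=D\Pi A$. Since $F_B=F_A\ne0$, we have $\det D=1$.

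For $N>M+3$, we may now replace $B$ by an equivalent matrix whose first $M+3$ columns are those of $A$. Every further column $b_j$ satisfies $\Per(b_j-a_j,A_R)=0$ for all $(M-1)$-sets $R\subset[M]$. Fact \ref{cof}(i) gives $b_j=a_j$.

The generic fibre of $A\mapsto F_A$ is thus an equivalence class, of dimension $M-1$. So the closure of the image has dimension $MN-(M-1)$.

(b) Apply Lemma \ref{tangent} with all $p_i=x_1+\dots+x_d$. As $d\le2$, the square $p_i^2$ spans $E_2$, and $E_3=0$. Hence $T_A=Z_M$ at this matrix, and therefore at every generic matrix. This proves the first assertion.

Near a generic positive $A$, the real solutions of $F_B=F_A$ form a manifold of dimension $MN-\binom NM$. This number is $M^2-1$ for $d=0,1$ and $(M-1)(M+2)/2$ for $d=2$, so it exceeds $M-1$. The positive matrices in one equivalence class form finitely many manifolds of dimension $M-1$. Countably many classes therefore cannot cover the nearby solutions.
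\end{proof}

\begin{proof}[Proof of Theorem \ref{moduli}]
We prove the following statement.
\begin{quote}
If $(A,A')$ is generic and $\psi_N(B,B')=\psi_N(A,A')$, then $B\sim A\Sigma$ or $B\sim A'\Sigma$ for an invertible diagonal matrix $\Sigma=\diag(\sigma_j)$.
\end{quote}
The theorem is the case $A'=\overline A$, $B'=\overline B$. There $\prod_{j\in S}|\sigma_j|=1$ for all $M$-sets $S$, which forces $|\sigma_j|=1$.

{\it Step 1: separating the last column.} Put $n=N-1\ge M+5$, and let a subscript $0$ denote the first $n$ columns. Let $\mathbb F\subset\C$ be the algebraic closure of the field generated by the entries of $A_0,A_0'$. The fibre $\Phi$ of $\psi_n$ through $(A_0,A_0')$ is defined over $\mathbb F$. By Proposition \ref{pair} and Fact \ref{sard}, $\dim\Phi\le2(M-1)+n$.

A torus of dimension $2(M-1)+n$ acts on $\Phi$ by
\[
(X,X')\mapsto(DX\Sigma_0,\ D'X'\Sigma_0^{-1}),
\]
where $D,D',\Sigma_0$ are invertible diagonal matrices and $\det D=\det D'=1$. The stabilizer of $(B_0,B_0')$ is finite. Indeed, all maximal subpermanents of $B_0$ and $B_0'$ are non-zero, so a stabilizing element has $\Sigma_0=\sigma I$ with $\sigma^M=1$, and then $D=\sigma^{-1}I$ and $D'=\sigma I$. The orbit therefore contains a non-empty Zariski open subset of $\Phi$, and hence a point with coordinates in $\mathbb F$.

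Extend the action to $N$ columns by appending a $1$ to $\Sigma_0$. This preserves both the hypothesis and the conclusion. So we may assume that $B_0,B_0'$ have entries in $\mathbb F$. The entries of $a_N,a_N'$ are algebraically independent over $\mathbb F$.

{\it Step 2: a map that preserves rank one.} For $R\subset[n]$ with $|R|=M-1$, let $g_R(z)=\Per(z,A_R)$. Define $g_R',h_R,h_R'$ in the same way from $A',B,B'$. Consider the linear maps on $\C^M\otimes\C^M$ given by
\[
\gamma(z\otimes z')=(g_R(z)g_R'(z'))_R,\qquad \eta(z\otimes z')=(h_R(z)h_R'(z'))_R .
\]
Both are defined over $\mathbb F$, and $\gamma$ is injective by Fact \ref{cof}(iii). By hypothesis, $\gamma(a_N\otimes a_N')=\eta(b_N\otimes b_N')$.

The image of $\eta$ is cut out by linear equations over $\mathbb F$. By algebraic independence it therefore contains $\gamma(z\otimes z')$ for all $z,z'$. Counting dimensions, $\eta$ is injective and has the same image as $\gamma$. The invertible map $\tau=\eta^{-1}\gamma$ is defined over $\mathbb F$ and sends $a_N\otimes a_N'$ to a tensor of rank one. The same argument, applied to the $2\times2$ minors, shows that $\tau$ sends every tensor of rank one to a tensor of rank one.

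By the theorem of Marcus and Moyls \cite{mm}, such a map is $z\otimes z'\mapsto Kz\otimes K'z'$ or $z\otimes z'\mapsto Kz'\otimes K'z$, with $K,K'$ invertible. Interchanging $A$ and $A'$ if necessary, assume the first form. Then
\begin{equation}\label{gh}
g_R(z)\,g_R'(z')=h_R(Kz)\,h_R'(K'z').
\end{equation}
In particular $h_R(Kz)=t_R\,g_R(z)$ for some $t_R\ne0$.

{\it Step 3: reduction to Theorem \ref{main}.} Fix $j\in[N]$. For all $R\not\ni j$, the hypothesis and (\ref{gh}) give
\[
g_R(a_j)\,g_R'(a_j')=h_R(b_j)\,h_R'(b_j')=g_R(K^{-1}b_j)\,g_R'(K'^{-1}b_j').
\]
Fact \ref{cof}(iii), with $U=[n]\setminus j$, yields $a_j\otimes a_j'=K^{-1}b_j\otimes K'^{-1}b_j'$. Hence $b_j=\sigma_jKa_j$ with $\sigma_j\ne0$, and
\[
\Per(B_{R\cup j})=t_R\,\sigma_j\Per(A_{R\cup j}).
\]
So the ratio $\Per(B_S)/\big(\Per(A_S)\prod_{j\in S}\sigma_j\big)$ takes a single value on all $S$ containing a given $R\subset[n]$. These exchanges connect all $M$-subsets of $[N]$, so the ratio is a non-zero constant. Absorbing an $M$-th root of it into each $\sigma_j$, we get $F_{B\Sigma^{-1}}=F_A$. Theorem \ref{main}(a) gives $B\sim A\Sigma$.
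\end{proof}

\begin{proof}[Proof of Corollary \ref{haar}]
Let $|J|=M+6$. At least $M$ columns lie outside $J$, so every matrix $X$ of small norm occurs as $A_J$: append $(I-XX^*)^{1/2}$ and zero columns. A non-zero polynomial in $(A_J,\overline{A_J})$ is therefore a non-zero real-analytic function on the connected unitary group, and it vanishes only on a null set. Hence almost surely Theorem \ref{moduli} applies to every $A_J$.

Use it first for $J=[M+6]$, and apply the allowed operations to $B$ so that $B_J=A_J$. Then use it for $J=[M+5]\cup j$, for each $j>M+6$. We get $B_J=D\Pi A_J\Theta$ or $B_J=D\Pi\overline{A_J}\Theta$. The ratios
\[
\frac{A(i,1)A(k,2)}{A(i,2)A(k,1)},\qquad i\ne k,
\]
and their conjugates are all distinct. They are unchanged by scaling rows and columns, so the first case holds and $\Pi=I$. The first column shows that $D$ is a scalar of modulus one. Thus $b_j$ is a unimodular multiple of $a_j$.
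\end{proof}

\begin{proof}[Proof of Theorem \ref{explicit}]
The hypothesis says that every linear hyperplane misses at least $2M$ columns of $A$. Let $\sum_{j\in V}c_jb_j=0$ with $|V|\le M+1$, and put $u=\sum_{j\in V}c_ja_j$. For every $(M-1)$-set $R$ disjoint from $V$,
\[
\Per(u,A_R)=\sum_{j\in V}c_j\Per(A_{R\cup j})=\sum_{j\in V}c_j\Per(B_{R\cup j})=0 .
\]
Every hyperplane misses at least $M-1$ columns outside $V$. By Fact \ref{distinct}, $\Per(u,\cdot,\dots,\cdot)=0$, and substituting unit vectors gives $u=0$.

Dependencies of size at most $M+1$ span $\ker B$, so $\ker B\subset\ker A$. As $A$ has rank $M$, it follows that $B=KA$ with $K$ invertible. Fact \ref{distinct} with $r=M$ now gives $\Per(Kz_1,\dots,Kz_M)=\Per(z_1,\dots,z_M)$ identically. Taking all arguments equal to $z$, we see that the coordinates of $Kz$ have the same product as those of $z$. Unique factorization of polynomials gives $K=D\Pi$ with $\det D=1$.

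If all maximal minors are non-zero, a hyperplane contains at most $M-1$ columns. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{algo}]
Put $K=A_{[M]}$. For $j>M$ let $V=[M]\cup j$ and choose an $M$-set $U$ disjoint from $V$. Form the matrix with entries $\Per(A_{R\cup v})$, where $R\subset U$, $|R|=M-1$ and $v\in V$. By Fact \ref{cof}(i) it is $A_V$ multiplied on the left by an invertible matrix, so it yields $K^{-1}a_j$. Thus $O(M^2N)$ coefficients give $K^{-1}A$.

Next let $V=[M+1]$ and again choose a disjoint $M$-set $U$. For $R\subset U$ with $|R|=M-2$, define the symmetric matrix $Q_R$ by
\[
z^TQ_Rz'=\Per(Kz,Kz',A_R).
\]
Its values on pairs of distinct vectors $K^{-1}a_v$, $v\in V$, are coefficients of $F_A$. By Fact \ref{distinct} with $r=2$, they determine $Q_R$ through a linear system. This step uses $O(M^4)$ coefficients.

By Fact \ref{cof}(ii), the symmetric matrices $X$ with $\operatorname{tr}(Q_RX)=0$ for all $R$ are exactly $K^{-1}DK^{-T}$ with $D$ diagonal. Draw two independent Gaussian elements $X,X'$ of this space. Almost surely $X'X^{-1}=K^{-1}D'D^{-1}K$ exists and has simple spectrum. Its left eigenvectors are the rows of $K$, up to order and scaling. Multiplying them by $K^{-1}A$ gives the rows of $A$.
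\end{proof}

\section{Conclusion}

The closest earlier result that we know is the case $M=2$. There the subpermanents are the off-diagonal entries of a symmetric matrix of rank two, and recovering its diagonal is the identification problem of factor analysis. The argument of Anderson and Rubin \cite{ar} gives the threshold $N=5$, and the dimension is computed in \cite{dss}. Theorem \ref{explicit} is a higher-order criterion in their spirit. For $M\ge3$, the zero fibre of $A\mapsto F_A$ is studied in \cite{bcmv,xie}. Generic low-rank sums of powers are recovered from tensor entries with distinct indices in \cite{gny}, and a general framework for identification problems on hypergraphs is developed in \cite{cmnt}. We know of no earlier determination of the threshold for $M\ge3$.

Several ideas in our proofs are borrowed. Comparing tangent spaces along a generic fibre is Connelly's method in global rigidity \cite{connelly}, and $W_A$ is an analogue of the shared stress kernel of \cite{ght}. Deducing global uniqueness from local uniqueness with one column removed follows Tanigawa's treatment of vertex-redundant graphs \cite{tanigawa}. Fact \ref{distinct} also follows from the description of subalgebras of $Z$ in \cite{pss}. The eigenvector step is Jennrich's simultaneous diagonalization; see \cite{lra}.

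In Corollary \ref{haar}, the numbers $|\Per(A_S)|^2$ are the probabilities of the collision-free outcomes in boson sampling \cite{aa}. Their exact values for a single $M$-photon input thus determine the rows in use of a Haar-random interferometer, up to the operations above, once $N\ge2M+6$. The reconstruction in \cite{lo} instead uses one- and two-photon data from many inputs.

Two questions remain open. First, we do not know the exact threshold in Theorem \ref{moduli}. The constant $6$ cannot be replaced by $4$ for all $M$: for $M=2$, $N=6$, the $15$ absolute values leave a fibre of real dimension at least $9$, while the allowed operations account for only $8$. Second, for $M+3\le N\le2M$ a generic matrix is determined by its subpermanents, but we have no efficient way to find it.

\end{document}
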